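\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
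\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{A sharp threshold for the Ghirlanda--Guerra perturbation\\in the class of diluted spin glass models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how strong a Gaussian perturbation must be to enforce the Ghirlanda--Guerra identities in every diluted Ising model. Starting from any diluted model with suitable exponential moments, such as the diluted REM of any strength, we add bounded two-spin clauses so that the identities fail along every subsequence, under every perturbation whose size, measured by an exponential moment, is $O(\sqrt N)$. This includes all independent centered Gaussian fields of standard deviation $O(N^{1/4})$. Conversely, under one first-moment condition on the model, a generic Gaussian field of strength $N^\gamma$, $1/4<\gamma<1/2$, with suitable coefficients and volumes, gives the identities, the cavity equations and the Aizenman--Sims--Starr lower bound together. No Poisson regularization is needed, and the cavity equations alone hold without any perturbation.
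\end{abstract}

\section{The model and the statement}

Panchenko \cite{Note} showed that a diluted model can be regularized so that one of its spin limits satisfies the Ghirlanda--Guerra identities \cite{GG} and the cavity equations, and bounds the free energy from below as in \cite{ASS}. This is the starting point of the proof of the M\'ezard--Parisi formula in \cite{MP}. The construction adds $\Pois(N^{1/4})$ cavity factors, as introduced in \cite{Spins}, and a generic Gaussian field of strength $s_N=N^{3/8}$. It assumes second moments of the clauses, but no convexity. We find how much of this is needed.

The standard proof of the identities \cite[Section 3.2]{SKbook} requires $s_N^2$ to dominate the fluctuations of the log partition function, which leads to the familiar condition $s_N\gg N^{1/4}$. Theorem~\ref{thm:lower} shows that this condition is necessary, whatever the form of the Gaussian field, and even in the presence of the extensive random energy model (REM) perturbation of \cite{MP}. Theorem~\ref{thm:upper} shows that the same exponent is sufficient with only first moments and without the cavity factors.

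We know of no earlier result showing that the exponent $1/4$ is necessary. Arguin and Kistler \cite{AK} found that variance of order $\log N$ is enough in a particular nonhierarchical model, and they point out that the identities are not preserved by mixtures. Chatterjee \cite{Chatterjee} showed that they can fail in an unperturbed random field Ising model. Our obstruction is a random choice between two phases, made by free energy fluctuations of order $\sqrt N$. This mechanism is well known in the random field Curie--Weiss model \cite{APZ,Kulske}; for coexistence on random regular graphs, see \cite{HJP}. Here we need two phases with different overlaps, and no symmetry is available to balance them. Most of the work goes into showing that one choice of parameters balances them to within $O(\sqrt N)$ at \emph{every} volume.

\subsection{Countably many clause types}

We use the class of models in \cite{Note}. For each $a$ in a countable set $\cA$ we are given an arity $d_a\ge2$, an intensity $\lambda_a>0$, and a random function $\theta_a$ on $\{-1,1\}^{d_a}$ with permutation-invariant law. We are also given a random function $u$ on $\{-1,1\}$. On $\Sigma_N=\{-1,1\}^N$, let
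\begin{equation}\label{eq:model}
 H_N(\sigma)=\sum_{i\le N}u_i(\sigma_i)+\sum_{a\in\cA}\sum_{j\le\pi_a(N\lambda_a)}
 \theta_{a,j}(\sigma_{i_{a,j,1}},\ldots,\sigma_{i_{a,j,d_a}}),
 \qquad F_N=\frac1N\E\log\sum_\sigma e^{H_N(\sigma)}.
\end{equation}
Here $\pi_a(t)$ is Poisson with mean $t$, the indices are uniform on $\{1,\ldots,N\}$, and all counts, indices and copies of $u$ and $\theta_a$ are independent. With $U=\max|u|$ and $J_a=\max|\theta_a|$, our standing assumption is
\begin{equation}\label{eq:K}
 K:=\E U+\sum_a\lambda_ad_a\E J_a<\infty .
\end{equation}
In \cite{Note}, the weight $d_a$ is replaced by $d_a^2$, and the same bound is also required of the second moments.

For $\bx\in[0,3]^\N$, let $g_{N,\bx}=\sum_{p\ge1}2^{-p}x_pg_{N,p}$. The $g_{N,p}$ are centered Gaussian fields with covariance $R(\sigma,\tau)^p$, where $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. They are independent of each other and of $H_N$. The covariance of $g_{N,\bx}$ is $Q_{\bx}(R)$, where $Q_{\bx}(1)\le3$ and $Q'_{\bx}$ is bounded on $[-1,1]$ uniformly in $\bx$.

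\subsection{The limiting identities and the functional}

A \emph{spin limit} is a subsequential limit of the annealed law of the spins of independent replicas at independent uniformly sampled sites. As in \cite[Section 5.1]{Note}, it is represented by a random probability measure $G$ on functions $m:[0,1]\to[-1,1]$. The overlaps of distinct replicas converge jointly with the spins to $R_{\ell,\ell'}=\int m^\ell m^{\ell'}$. The Ghirlanda--Guerra identities state that
\begin{equation}\label{eq:GG}
 \E\la f\psi(R_{1,n+1})\ra=\frac1n\E\la f\ra\,\E\la\psi(R_{1,2})\ra+\frac1n\sum_{\ell=2}^n\E\la f\psi(R_{1,\ell})\ra
\end{equation}
for all $n\ge2$, bounded Borel $\psi$, and bounded measurable functions $f$ of the spins of $n$ replicas.

Extend each $\theta_a$ to $[-1,1]^{d_a}$ so that $e^{\theta_a}$ is affine in each argument. Using fresh clauses and counts, and a fresh uniform variable for each argument marked by a dot, set
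\begin{align*}
 A_i(m,\varsigma)&=u_i(\varsigma)+\sum_a\sum_{j\le\pi_{i,a}(\lambda_ad_a)}\theta_{i,a,j}(m(\cdot),\ldots,m(\cdot),\varsigma),\\
 B(m)&=\sum_a\sum_{j\le\pi_a(\lambda_a(d_a-1))}\theta_{a,j}(m(\cdot),\ldots,m(\cdot)).
\end{align*}
Let $e^{A_i(m)}=\Av_\varsigma e^{A_i(m,\varsigma)}$ and $\xi_i(m)=e^{-A_i(m)}\Av_\varsigma\varsigma e^{A_i(m,\varsigma)}$, where $\Av_\varsigma$ is the average over $\varsigma=\pm1$. The cavity equations state that, for $r\ge1$, finite sets $C_1,\ldots,C_n\subset\N$ and independent uniform $v_i$,
\begin{equation}\label{eq:SC}
 \E\prod_{\ell\le n}\Bigl\la\prod_{i\in C_\ell}m(v_i)\Bigr\ra
 =\E\prod_{\ell\le n}\frac{\bigl\la e^{\sum_{i\le r}A_i(m)}\prod_{i\in C_\ell,\,i\le r}\xi_i(m)\prod_{i\in C_\ell,\,i>r}m(v_i)\bigr\ra}{\bigl\la e^{\sum_{i\le r}A_i(m)}\bigr\ra}.
\end{equation}
The cavity functional is $\cP(G)=\log2+\E\log\la e^{A_1}\ra-\E\log\la e^B\ra$.

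\subsection{The two bounds}

A \emph{perturbation} is any random function $V_N$ on $\Sigma_N$. It may depend on the disorder in $H_N$. We say that it has \emph{size at most $b$} if, almost surely,
\begin{equation}\label{eq:size}
 \E\bigl(e^{2|V_N(\sigma)|}\bigm|\text{disorder in }H_N\bigr)\le e^{2b}\qquad\text{for all }\sigma\in\Sigma_N.
\end{equation}
Every perturbation with $|V_N|\le b$ has size at most $b$. An independent centered Gaussian field with variances at most $s^2$ and arbitrary covariance has size at most $s^2+1$.

Our example is built on an arbitrary \emph{background} model $H_N^0$ of the form \eqref{eq:model}, possibly zero, such that
\begin{equation}\label{eq:exp}
 \E e^{4U}+\sum_a\lambda_ad_a^3\,\E(e^{4J_a}-1)<\infty .
\end{equation}
We add to it two clause types:
\begin{equation}\label{eq:pair}
 \begin{aligned}
 \theta_+(t_1,t_2)&=\log(4/3)\,\one\{t_1=t_2=1\}&&\text{with intensity }\kappa\lambda,\\
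 \theta_-(t_1,t_2)&=\log 4\;\one\{t_1=t_2=-1\}&&\text{with intensity }\lambda .
 \end{aligned}
\end{equation}

\begin{theorem}[No perturbation of size $O(\sqrt N)$ is enough]\label{thm:lower}
Let $H_N^0$ satisfy \eqref{eq:exp}. For every sufficiently large $\lambda$ there are $\kappa\in(9/2,5)$, $q\in(0,1)$ and $c,C>0$ such that the model $H_N$ obtained by adding \eqref{eq:pair} has the following property. If $T\ge0$ and $V_N$ has size at most $T\sqrt N$ for all large $N$, then every spin limit of $H_N+V_N$ satisfies
\begin{equation}\label{eq:failure}
 \begin{gathered}
 \E\la\one\{R_{1,2}>q\}\ra\ge ce^{-CT^2},\qquad \E\la\one\{0<R_{1,2}<q\}\ra\ge ce^{-CT^2},\\
 \E\la\one\{R_{1,2}>q,\ 0<R_{1,3}<q\}\ra=0 .
 \end{gathered}
\end{equation}
In particular, \eqref{eq:GG} fails with $n=2$, $f=\one\{R_{1,2}>q\}$ and $\psi=\one_{(0,q)}$.
\end{theorem}

\begin{theorem}[Regularization under first moments]\label{thm:upper}
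Assume \eqref{eq:K}, and let $s_N\ge0$ satisfy $s_{N+1}^2-s_N^2\to0$.
\begin{itemize}
\item[(a)] For any deterministic $\bx^{(N)}\in[1,2]^\N$, every spin limit of $H_N+s_Ng_{N,\bx^{(N)}}$ satisfies \eqref{eq:SC}. This includes the unperturbed case $s_N=0$.
\item[(b)] If also $s_N/N^{1/4}\to\infty$, then the coefficients and the subsequence can be chosen so that the spin limit $G$ satisfies both \eqref{eq:GG} and \eqref{eq:SC}, and $\liminf_NF_N\ge\cP(G)$.
\end{itemize}
\end{theorem}

The threshold is a statement about the whole class. We do not claim that a particular model, such as $K$-sat, needs a perturbation of this size. First moments are also known to suffice for the free energy formula in \cite{OpenAI}; Theorem~\ref{thm:upper} concerns the spin limits.

Theorem~\ref{thm:lower} is proved in Sections~\ref{sec:phases}--\ref{sec:coexistence}, and Theorem~\ref{thm:upper} in Sections~\ref{sec:variance}--\ref{sec:cavity}. Section~\ref{sec:REM} combines them for the REM perturbation.

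\section{The two phases}\label{sec:phases}

We regard a clause $e$ as a table together with its indices, and write $\theta_e(\sigma)$ for its value and $J_e$ for its bound. We write $i\in e$ if $i$ is one of its indices. The clauses form a Poisson process $\eta$, whose intensity we denote by $\mu$. The Efron--Stein inequality and the Poisson Poincar\'e inequality \cite[Chapter 18]{LP} give, for an integrable function $F$ of $\eta$ and the unary fields,
\begin{equation}\label{eq:Poincare}
 \Var F\le\sum_i\E(F-F|_{u_i=0})^2+\int\E\bigl(F(\eta+\delta_e)-F(\eta)\bigr)^2\mu(de).
\end{equation}
The case where $F$ is not known to be in $L^2$ follows by truncation and Fatou's lemma.

In Sections~\ref{sec:phases}--\ref{sec:coexistence}, $\kappa\in[9/2,5]$ and $\lambda$ is large in terms of the background. Constants $c,C>0$ may depend on $\lambda$ and the background, but not on $N$, $\kappa$, or the parameter $t$ below. The constants $K_0$ and $C_0$ depend only on the background: $K_0$ is its value of \eqref{eq:K}, and
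\[
 C_0=\log\E e^{4U}+\sum_{a\text{ in the background}}\lambda_ad_a\E(e^{4J_a}-1).
\]

\subsection{Block systems and defects}

Fix $k\in\{1,2,3\}$ and $t\in[0,1]$, and divide $L=kN$ sites into blocks $S_1,\ldots,S_k$ of size $N$. The \emph{block system} $H$ has a unary field at each site and $\Pois(L\lambda_a)$ clauses of each type. With probability $t$, the indices of a clause are independent and uniform on all $L$ sites. Otherwise they are independent and uniform in one uniformly chosen block. For $k=1$ this is $H_N$.

For a sign $\omega$, let $\bo$ be the constant configuration, and call $D(\sigma)=\{i:\sigma_i\ne\omega\}$ the set of \emph{defects}. The phase $\Omega^+$ consists of the configurations with at most $N/2$ defects in each block, and $\Omega^-$ of those with fewer than $N/2$. For $k=1$ the two phases partition $\Sigma_N$. Let $Z^\omega$, $G_\omega$ and $\la\cdot\ra_\omega$ be the partition function, Gibbs measure and Gibbs average restricted to $\Omega^\omega$. Put
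\[
 \delta_+=e^{-2\lambda},\qquad\delta_-=e^{-\lambda}.
\]

\begin{lemma}[Defects are rare]\label{lem:defects}
In every block system,
\[
 \E G_\omega(|D|>\delta_\omega L)\le\E\sum_{\sigma\in\Omega^\omega:\,|D(\sigma)|>\delta_\omega L}e^{H(\sigma)-H(\bo)}\le2e^{-\delta_\omega L}.
\]
\end{lemma}
\begin{proof}
The first inequality holds because $Z^\omega\ge e^{H(\bo)}$. Fix $\sigma\in\Omega^\omega$ with $j=xL$ defects, and let $x_*\le\min(1/2,3x)$ be the largest density of defects in a block. Both indices of a pair clause are defects with a probability $y\le xx_*$, and at least one is a defect with probability $2x-y$.

We compute $\log\E e^{H(\sigma)-H(\bo)}$ by the exponential formula for Poisson processes. The background contributes at most $C_0j$. The clauses \eqref{eq:pair} contribute
\[
 \lambda L\Bigl(-\frac\kappa4(2x-y)+3y\Bigr)\ \text{ if }\omega=+,\qquad
 \lambda L\Bigl(-\frac34(2x-y)+\frac\kappa3y\Bigr)\ \text{ if }\omega=-.
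\]
Therefore
\begin{equation}\label{eq:annealed}
 \E e^{H(\sigma)-H(\bo)}\le e^{j(C_0-\lambda I_\omega(x_*))},\qquad
 I_+(z)=\frac94-\frac{33}8z,\quad I_-(z)=\frac32-\frac{29}{12}z .
\end{equation}
Both rates are at least $3/16$ on $[0,1/2]$. If $x\le1/300$, then $I_+(x_*)\ge2.2$ and $I_-(x_*)\ge1.2$. In either range of $x$, it follows that
\[
 \log(1/x)-\lambda I_\omega(x_*)\le\log300-3\lambda/16\qquad\text{whenever }x>\delta_\omega .
\]
There are at most $(e/x)^j$ configurations with $j$ defects. For large $\lambda$, their total contribution is thus at most $e^{-j}$. Sum over $j>\delta_\omega L$.
\end{proof}

\subsection{The overlaps of the two phases}

By Lemma~\ref{lem:defects}, two replicas in the plus phase typically have overlap at least $1-4\delta_+$. The minus phase has too much entropy for this.

\begin{lemma}[Overlap in the minus phase]\label{lem:overlap}
For $k=1$, with probability tending to one,
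\[
 G_-^{\otimes2}(R_{1,2}>1-6\delta_+)\le e^{-cN}.
\]
\end{lemma}
\begin{proof}
Let $\omega=-$, $\beta=e^{-1.6\lambda}$ and $Y=\log Z^--H(\bo)$. Let $n_i$ be the number of $\theta_-$ clauses containing $i$. Let $W_i$ be $\max|u_i|$ plus the sum of $J_e$ over the background clauses containing $i$. Put $z_i=4^{-n_i}e^{-2W_i}\le1$. The $\theta_+$ clauses vanish at $\bo$ and are nonnegative, so
\[
 e^Y\ge\sum_{|D|<N/2}\prod_{i\in D}z_i\ge\frac14\prod_i(1+z_i).
\]
The last step uses $\Prob(\operatorname{Bin}(N,1/2)<N/2)\ge1/4$. The variable $n_i$ is Poisson with mean at most $2\lambda$ and is independent of $W_i$. Hence
\[
 \E\log(1+z_i)\ge\tfrac12\E z_i\ge\tfrac12e^{-3\lambda/2-2K_0}\ge3\beta
\]
for large $\lambda$. Since $\Var Y\le CN$ by \eqref{eq:Poincare}, we have $Y\ge2\beta N$ with probability tending to one.

If $\sigma$ has $j=xN\le\delta_-N$ defects, the computation in Lemma~\ref{lem:defects} gives
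\[
 \log\E e^{2(H(\sigma)-H(\bo))}\le C_0j+\lambda N\Bigl(-\frac{15}{16}(2x-x^2)+\frac{7\kappa}9x^2\Bigr)\le j(C_0-1.8\lambda).
\]
The sum of these expectations over such $\sigma$ is at most $\exp(Ne^{C_0-1.8\lambda})\le e^{\beta N}$. By Markov's inequality, with probability tending to one all such $\sigma$ satisfy $H(\sigma)-H(\bo)\le\beta N$, and hence $G_-(\sigma)\le e^{-\beta N}$.

A Hamming ball of radius $3\delta_+N$ has at most $\exp(6\lambda e^{-2\lambda}N)\le e^{\beta N/2}$ points. Together with Lemma~\ref{lem:defects}, this shows that with probability tending to one every such ball has $G_-$-mass at most $e^{-\beta N/2}+e^{-\delta_-N/2}$.
\end{proof}

\section{The free energy of one phase}\label{sec:rate}

Fix $\omega$ and write $\delta=\delta_\omega$. Until the end of this section, brackets and covariances refer to $G_\omega$ in a block system. Let $a_N^\omega=\E\log Z^\omega$ for $k=1$. Our aim is the following estimate.

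\begin{proposition}[Finite-size error]\label{prop:rate}
There is $f^\omega(\kappa)$ such that $|a_N^\omega-Nf^\omega(\kappa)|\le C\sqrt N$ for all $N$.
\end{proposition}

\subsection{Decay of correlations}

We combine the bond variables of Edwards and Sokal \cite{ES} with the exchange of two replicas on a cluster, as in \cite{vdB,Sheffield}. Sample $\sigma,\sigma'$ independently from $G_\omega$, and put
\[
 \cD=D(\sigma)\cup D(\sigma'),\qquad \cE=\{|\cD|\le2\delta L\},\qquad
 w_e=e^{\theta_e(\sigma)+\theta_e(\sigma')+2J_e}\in[1,e^{4J_e}].
\]
Given the replicas, declare each clause \emph{open} with probability $1-1/w_e$, independently. The set $O$ of open clauses is finite because $\sum_eJ_e<\infty$. Given the disorder, the law $\mathsf P$ of $(\sigma,\sigma',O)$ has weights proportional to
\begin{equation}\label{eq:weights}
 \one\{\sigma,\sigma'\in\Omega^\omega\}\prod_ie^{u_i(\sigma_i)+u_i(\sigma_i')}\prod_{e\in O}(w_e-1).
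\end{equation}
Join two sites of $\cD$ if they occur in a common open clause. Let $\cC_i$ be the component of $i$, with $\cC_i=\{i\}$ for $i\notin\cD$. Define
\[
 p(i,j)=\mathsf P\bigl(\{j\in\cC_i\}\cup\cE^c\bigr),\qquad \chi_i=\sum_jp(i,j).
\]

\begin{lemma}[Bounded susceptibility]\label{lem:cov}
If $f$ depends only on the spins in a set $S$, and $\osc f=\max f-\min f$, then
\begin{equation}\label{eq:cov}
 |\Cov(f,\sigma_j)|\le\osc f\sum_{i\in S}p(i,j).
\end{equation}
Moreover, $\E\chi_i^2\le C$ for every $i$.
\end{lemma}
\begin{proof}
The covariance is the $\mathsf P$-mean of $\frac12(f(\sigma)-f(\sigma'))(\sigma_j-\sigma'_j)$, which is at most $\osc f$ in absolute value. Exchange $\sigma$ and $\sigma'$ on $\cC_j$. This preserves $\cD$ and the components. If $j\in\cD$ and an open clause meets $\cC_j$, then all its sites in $\cD$ belong to $\cC_j$, and the replicas agree at its other sites. So its weight $w_e$ is preserved. On $\cE$, the new configurations stay in $\Omega^\omega$, because $2\delta L<N/2$. The exchange is therefore an involution of $\cE\cap\{\cC_j\cap S=\emptyset\}$ that preserves \eqref{eq:weights} and changes the sign of the integrand. This proves \eqref{eq:cov}.

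By Lemma~\ref{lem:defects}, $L^2\E\mathsf P(\cE^c)\le C$. It remains to bound the annealed mean of $|\cC_i|^2\one_\cE$. If $j,j'\in\cC_i$ are not both equal to $i$, the incidence graph of the sites in $\cD$ and the open clauses contains a tree that passes through $i,j,j'$ and has no other leaves. The shape of this marked tree is determined by the distances of $i,j,j'$ from their median. Thus there are at most $(2\ell+1)^3$ shapes with $\ell$ clauses. If a shape has $v$ sites and its clauses have degrees $b_1,\ldots,b_\ell\in\{2,3\}$, then $\sum_h(b_h-1)=v-1\ge\ell$.

Fix a shape and distinct sites $z_1=i,z_2,\ldots,z_v$ for its site vertices. By the multivariate Mecke formula \cite[Chapter 4]{LP}, the expected sum over distinct clauses $e_1,\ldots,e_\ell$ is an integral against $\mu^{\otimes\ell}$ in the system to which these clauses have been added. Let $\mathcal B=\cE\cap\{z_2,\ldots,z_v\in\cD\}$. In the enlarged system, the probability that $\mathcal B$ occurs and the added clauses are open is
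\[
 \frac{\la\one_{\mathcal B}\prod_h(w_{e_h}-1)\ra}{\la\prod_hw_{e_h}\ra}\le\la\one_{\mathcal B}\ra\prod_h(e^{4J_{e_h}}-1),
\]
where the brackets refer to the original system. For $b\in\{2,3\}$ given distinct sites,
\[
 \int\one\{e\text{ contains these sites}\}(e^{4J_e}-1)\,\mu(de)\le\Lambda\Bigl(\frac3L\Bigr)^{b-1},
 \qquad\Lambda=\sum_a\lambda_ad_a^3\E(e^{4J_a}-1).
\]
The sum defining $\Lambda$ includes the types \eqref{eq:pair}. The sum of $\one_{\mathcal B}$ over $z_2,\ldots,z_v$ is at most $(2\delta L)^{v-1}$. So each shape contributes at most $(6\delta)^{v-1}\Lambda^\ell\le(6\delta\Lambda)^\ell$. Since $\Lambda$ grows linearly in $\lambda$ and $\delta\le e^{-\lambda}$, we have $6\delta\Lambda\le1/2$ for large $\lambda$. The required mean is then at most $\sum_{\ell\ge0}(2\ell+1)^32^{-\ell}$.
\end{proof}

Let $m_j=\la\sigma_j\ra$, and let $\zeta_b$ be the empirical measure of $(m_j)_{j\in S_b}$, with moments $M_{b,r}=N^{-1}\sum_{j\in S_b}m_j^r$. By symmetry, $\bar\zeta=\E\zeta_b$ does not depend on $b$.

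\begin{lemma}[Concentration of the magnetizations]\label{lem:moments}
For all $b$ and $r\ge1$, $\Var M_{b,r}\le Cr^2/N$.
\end{lemma}
\begin{proof}
Adding a clause $e$ changes $m_j$ by $\Cov(e^{\theta_e},\sigma_j)/\la e^{\theta_e}\ra$. By \eqref{eq:cov}, it changes $M_{b,r}$ by at most $rN^{-1}(e^{2J_e}-1)\sum_{i\in e}\chi_i$. Lemma~\ref{lem:cov} and \eqref{eq:exp} then bound the integral in \eqref{eq:Poincare} by $Cr^2/N$.

Let $\chi_i^0$ be $\chi_i$ computed with $u_i=0$, and let $U_i=\max|u_i|$. In the same way, restoring $u_i$ changes $M_{b,r}$ by at most $rN^{-1}(e^{2U_i}-1)\chi_i^0$. The variable $\chi_i^0$ is independent of $u_i$, and $\chi_i^0\le e^{4U_i}\chi_i$. Hence $\E(\chi_i^0)^2\le\E\chi_i^2/\E e^{-8U}\le C$. The sum in \eqref{eq:Poincare} is therefore also at most $Cr^2/N$.
\end{proof}

\subsection{Near-additivity}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use the interpolation of \cite{GT,BGT}, with the two preceding lemmas in place of convexity. Let $k\in\{2,3\}$, and let $\varphi(t)=\E\log Z^\omega$ in the block system. Then $\varphi(0)=ka_N^\omega$. At $t=1$, the phase defined with blocks lies inside the phase of $H_{kN}$ and contains all configurations with at most $\delta L$ defects. Lemma~\ref{lem:defects} for $H_{kN}$ thus gives $0\le a_{kN}^\omega-\varphi(1)\le2$.

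Fix a table $\theta$ with arity $d$ and bound $J$. Fix blocks $b_1,\ldots,b_d$, and take independent uniform indices $i_h\in S_{b_h}$. We claim that
\begin{equation}\label{eq:claim}
 \Bigl|\E\log\la e^{\theta(\sigma_{i_1},\ldots,\sigma_{i_d})}\ra-\int\theta\,d\bar\zeta^{\otimes d}\Bigr|\le\frac{Cd^2(e^{2J}-1)}{\sqrt N}.
\end{equation}
In the multiaffine function $e^\theta$, replace $\sigma_{i_h}$ by $m_{i_h}$ successively for $h=d,\ldots,1$. Each replacement changes the Gibbs average by the covariance of $\sigma_{i_h}$ with a function of $\sigma_{i_1},\ldots,\sigma_{i_{h-1}}$ whose oscillation is at most $e^J-e^{-J}$. By \eqref{eq:cov},
\[
 \bigl|\log\la e^{\theta(\sigma_{i_1},\ldots,\sigma_{i_d})}\ra-\theta(m_{i_1},\ldots,m_{i_d})\bigr|\le(e^{2J}-1)\sum_{h<h'}p(i_h,i_{h'}),
\]
and each $p(i_h,i_{h'})$ has mean at most $C/N$.

Averaging $\theta(m_{i_1},\ldots,m_{i_d})$ over the indices gives $\int\theta\,d\zeta_{b_1}\cdots d\zeta_{b_d}$. As a function of one argument $x$, $\theta$ is a constant plus $\log(1+\alpha x)$, with $|\alpha|\le\tanh J$. So replacing one $\zeta_b$ by $\bar\zeta$ changes the integral by at most
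\[
 \sum_{r\ge1}\frac{(\tanh J)^r}r\,|M_{b,r}-\E M_{b,r}|.
\]
By Lemma~\ref{lem:moments}, this has mean at most $C(e^{2J}-1)/\sqrt N$. This proves \eqref{eq:claim}.

Differentiation of the Poisson intensities shows that $\varphi'(t)$ is the sum over $a$ of $L\lambda_a$ times a difference of two values of $\E\log\la e^{\theta_a}\ra$. Here $\theta_a$ is a fresh clause, with its indices sampled as at $t=1$ and as at $t=0$, respectively. The series converges uniformly by \eqref{eq:K}. Both index laws are mixtures of those in \eqref{eq:claim}, so the integrals against $\bar\zeta^{\otimes d}$ cancel. By \eqref{eq:exp}, $|\varphi'(t)|\le C\sqrt N$. Writing $f_N=a_N^\omega/N$ and summing a geometric series, we obtain
\begin{equation}\label{eq:geometric}
 |f_{k^iN}-f_N|\le C/\sqrt N\qquad(k\in\{2,3\},\ i\ge1).
\end{equation}

The sequence $f_N$ is bounded, and $a_{N+1}^\omega\ge a_N^\omega-C$. For the latter bound, append the spin $\omega$ to a configuration of the phase on $N$ sites. Then couple $H_{N+1}$ and $H_N$ so that they differ only by the terms at the new site and by at most $\lambda_a(d_a-1)$ further clauses of type $a$ on average.

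Given $N$ and $N'$, the irrationality of $\log2/\log3$ provides $i,j\to\infty$ with $1\le3^jN'/(2^iN)\to1$. Along this sequence, $f_{3^jN'}\ge f_{2^iN}-o(1)$. By \eqref{eq:geometric}, $f_{N'}\ge f_N-C/\sqrt N-C/\sqrt{N'}$. Exchanging $N$ and $N'$ shows that $f_N$ is Cauchy, with the stated rate.
\end{proof}

\section{Coexistence and the failure of the identities}\label{sec:coexistence}

From now on $k=1$. Let $\Delta_N=\log Z^+-\log Z^-$. By \eqref{eq:Poincare}, $\Var\Delta_N\le CN$.

\begin{proposition}[Coexistence at every volume]\label{prop:coexist}
There is $\kappa_c\in(9/2,5)$ such that, at $\kappa=\kappa_c$, for both signs $\omega$ and every $T\ge0$,
\[
 \liminf_{N\to\infty}\Prob\bigl(\omega\Delta_N\ge(2T+3)\sqrt N\bigr)\ge ce^{-CT^2}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:annealed} and Jensen's inequality, $0\le a_N^\omega-\E H_N(\bo)\le N(\log2+C_0)$. Therefore
\[
 \bigl|f^+(\kappa)-f^-(\kappa)-\lambda(\kappa\log(4/3)-\log4)\bigr|\le\log2+C_0+2K_0 .
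\]
Since $(4/3)^{9/2}<4<(4/3)^5$, the difference $f^+-f^-$ changes sign on $[9/2,5]$ when $\lambda$ is large. It is continuous, because $0\le\partial_\kappa a_N^\omega\le\lambda N\log(4/3)$. Let $\kappa_c$ be a zero. Proposition~\ref{prop:rate} gives $|\E_{\kappa_c}\Delta_N|\le C\sqrt N$.

For independent uniform $i,j$, we have $\partial_\kappa a_N^\omega=\lambda N\,\E\log\la e^{\theta_+(\sigma_i,\sigma_j)}\ra_\omega$. Apply Jensen's inequality in the plus phase and $\log(1+x)\le x$ in the minus phase. With Lemma~\ref{lem:defects}, this gives for large $N$
\[
 \partial_\kappa\E\Delta_N\ge\lambda N\Bigl(\log(4/3)\,\E\la(1-|D|/N)^2\ra_+-\tfrac13\E\la(|D|/N)^2\ra_-\Bigr)\ge\frac{\lambda N}4 .
\]
Put $\kappa'=\kappa_c+\omega h/\sqrt N$, so that $\omega\E_{\kappa'}\Delta_N\ge(\lambda h/4-C)\sqrt N$. By Chebyshev's inequality, we can take $h=C'(1+T)$ so that the event in the statement has $\Prob_{\kappa'}$-probability at least $1/2$ for large $N$.

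The two disorder laws differ only in the mean of one Poisson count. The density of $\Prob_{\kappa'}$ with respect to $\Prob_{\kappa_c}$ has second moment $\exp(\lambda h^2/\kappa_c)$. By the Cauchy--Schwarz inequality, the same event has $\Prob_{\kappa_c}$-probability at least $\frac14\exp(-\lambda h^2/\kappa_c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=\kappa_c$ and $q=1-5\delta_+$. By \eqref{eq:size} and Markov's inequality, with probability tending to one,
\[
 \la e^{2|V_N|}\ra_\omega\le e^{2(T+1)\sqrt N}\qquad\text{for both signs }\omega .
\]
On this event, $|\log\la e^{V_N}\ra_\omega|\le(T+1)\sqrt N$. This has two consequences.

First, the perturbation changes $\Delta_N$ by at most $2(T+1)\sqrt N$. By Proposition~\ref{prop:coexist}, each phase carries perturbed Gibbs mass at least $1-e^{-\sqrt N}$ with probability at least $ce^{-CT^2}-o(1)$.

Second, the perturbed measure conditioned on $\Omega^\omega$ has a density with respect to $G_\omega$ whose $L^2(G_\omega)$ norm is at most $e^{2(T+1)\sqrt N}$. By the Cauchy--Schwarz inequality, an event for one or two replicas that has mass at most $e^{-cN}$ under $G_\omega$ or $G_\omega^{\otimes2}$ still has vanishing mass after the perturbation. Lemmas~\ref{lem:defects} and~\ref{lem:overlap} now show that, with annealed probability tending to one, two perturbed replicas satisfy
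\[
 R_{1,2}\in\begin{cases}
 [1-4\delta_+,\,1]&\text{if both lie in }\Omega^+,\\
 [1/2,\,1-6\delta_+]&\text{if both lie in }\Omega^-,\\
 [-1,\,-1/2]&\text{otherwise.}
 \end{cases}
\]
Thus $0$ and $q$ are not atoms of any limiting overlap law, and the first consequence gives the two lower bounds in \eqref{eq:failure}. Outside an event of vanishing probability, $R_{1,2}>q$ forces $\sigma^1\in\Omega^+$, while $0<R_{1,3}<q$ forces $\sigma^1\in\Omega^-$. This gives the equality in \eqref{eq:failure}. For the stated $f$ and $\psi$, the left side of \eqref{eq:GG} is zero and the right side is at least $\frac12c^2e^{-2CT^2}$.
\end{proof}

\section{Concentration under first moments}\label{sec:variance}

We return to a general model satisfying \eqref{eq:K}. We use two standard comparisons, recorded in \cite[Section 4.1]{Note}.
\begin{itemize}
\item Changing a Hamiltonian by at most $b$ in supremum norm changes the log partition function by at most $b$, and the average of an $n$-replica observable $f$ by at most $2n\|f\|_\infty b$.
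\item Changing the covariance of an independent centered Gaussian term by at most $b$ changes the expectations of these quantities by at most $b$ and $C_n\|f\|_\infty b$, respectively.
\end{itemize}

With heavy tails, the log partition function can fluctuate on a scale much larger than $\sqrt N$; compare the variance bound in \cite[Proposition 5.1]{JL}. However, these fluctuations can be removed without changing the Gibbs measure. Put
\[
 \widetilde H_N=\sum_i(u_i-\max u_i)+\sum_e\bigl(\theta_e-\max_{\sigma\in\Sigma_N}\theta_e(\sigma)\bigr).
\]

\begin{lemma}[Variance after centering]\label{lem:variance}
There is a constant $C$, depending only on $K$, such that for all $s\ge0$ and $\bx\in[0,3]^\N$,
\[
 \Var\log\sum_\sigma e^{\widetilde H_N(\sigma)+sg_{N,\bx}(\sigma)}\le C(N+s^2).
\]
\end{lemma}
\begin{proof}
Write $g=g_{N,\bx}$ and $\Phi(h)=\E_g\log\sum_\sigma e^{h(\sigma)+sg(\sigma)}$. By the Gaussian Poincar\'e inequality, the variance given $\widetilde H_N$ is at most $3s^2$. It remains to bound $\Var\Phi(\widetilde H_N)$. Let $W_i=\max|u_i|+\sum_{e\ni i}J_e$, so that $\E W_i\le K$.

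Let $\phi$ be an additional centered clause, with bound $J$ before centering and with index set $S$. Then $-2J\le\phi\le0$, and $\phi$ vanishes at some assignment $\tau$ of the spins in $S$. Let $\sigma^\tau$ be $\sigma$ with these spins set to $\tau$. Keeping only the configurations that agree with $\tau$ gives
\[
 \Phi(\widetilde H_N+\phi)\ge\E_g\log\sum_\sigma e^{\widetilde H_N(\sigma^\tau)+sg(\sigma^\tau)}-|S|\log2 .
\]
We have $|\widetilde H_N(\sigma^\tau)-\widetilde H_N(\sigma)|\le2\sum_{i\in S}W_i$. The covariances of $sg(\sigma^\tau)$ and $sg(\sigma)$ differ by at most $Cs^2|S|/N$. With $b=\log2+Cs^2/N$, the two comparisons give
\[
 0\le\Phi(\widetilde H_N)-\Phi(\widetilde H_N+\phi)\le\min\Bigl\{2J,\ \sum_{i\in S}(b+2W_i)\Bigr\}.
\]
Bound the square of the minimum by the product of its two entries. The added clause is independent of the $W_i$, so the integral in \eqref{eq:Poincare} is at most $2N(b+2K)\sum_a\lambda_ad_a\E J_a$. The same argument applies when the centered field $u_i-\max u_i$ is added to the system with $u_i=0$. It bounds the sum in \eqref{eq:Poincare} by $2N(b+2K)\E U$. Hence $\Var\Phi(\widetilde H_N)\le2NK(b+2K)$.
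\end{proof}

Let $\nu$ be the product uniform measure on $[1,2]^\N$. We use the following form of \cite[Theorem 3.2]{SKbook}; the argument for spin tests is in \cite[Section 3 and Proposition 5.3]{Note}. Suppose that $s_N\to\infty$, and that a sequence of Hamiltonians independent of the Gaussian fields has perturbed partition functions $Z$ with
\[
 \sup_{\bx\in[0,3]^\N}\E|\log Z-\E\log Z|=o(s_N^2).
\]
Then there are measurable functions $\Gamma_N\ge0$ such that
\begin{equation}\label{eq:Gamma}
 \int\Gamma_N\,d\nu\to0,\quad\text{and every spin limit along which }\Gamma_N(\bx^{(N)})\to0\text{ satisfies \eqref{eq:GG}.}
\end{equation}
In Theorem~\ref{thm:upper}(b), we have $\sqrt N\ll s_N^2\ll N$. By Lemma~\ref{lem:variance}, this result applies to $\widetilde H_N$. So \eqref{eq:Gamma} holds for $H_N$, which has the same Gibbs measures.

\section{The cavity equations and simultaneous selection}\label{sec:cavity}

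This section follows \cite[Sections 4--6]{Note}. The new step is Lemma~\ref{lem:shift}, in which the isolated sites of the model take over the role of the Poisson regularization. Write $\la\cdot\ra_{N,\bx}$ for the Gibbs average of $H_N+s_Ng_{N,\bx}$. An \emph{observable} is a fixed function of finitely many sites and replicas. All errors below are uniform in $\bx$.

\subsection{Finite cavity shifts}

Fix $r\ge1$ and write a configuration on $N+r$ sites as $(\rho,\varsigma)\in\Sigma_N\times\Sigma_r$. The covariances of $s_{N+r}g_{N+r,\bx}(\rho,\varsigma)$ and $s_Ng_{N,\bx}(\rho)$ differ by at most
\begin{equation}\label{eq:gauss}
 C\bigl(|s_{N+r}^2-s_N^2|+rs_{N+r}^2/N\bigr)=o(1).
\end{equation}
The number of type-$a$ clauses supported on $\rho$ has mean $\beta_a=\lambda_aN(1+r/N)^{1-d_a}$, and
\begin{equation}\label{eq:bulk}
 0\le N\lambda_a-\beta_a\le r\lambda_a(d_a-1),\qquad N\lambda_a-\beta_a\to r\lambda_a(d_a-1).
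\end{equation}
Let $H_N'$ be the model on $N$ sites with means $\beta_a$, and let $\la\cdot\ra'$ be the Gibbs average of $H_N'+s_Ng_{N,\bx}$. For every observable $f$,
\begin{equation}\label{eq:prime}
 \E\la f\ra'-\E\la f\ra_{N,\bx}\to0 .
\end{equation}
Indeed, for each fixed type, the total variation distance between $\Pois(\beta_a)$ and $\Pois(N\lambda_a)$ tends to zero. The types outside a finite set can be coupled with expected error at most $r\sum_a\lambda_ad_a\E J_a$, summed over those types. This tail is small by \eqref{eq:K}.

\begin{lemma}[Stability under a volume shift]\label{lem:shift}
For every observable $f$, $\E\la f\ra_{N+1,\bx}-\E\la f\ra_{N,\bx}\to0$.
\end{lemma}
\begin{proof}
Suppose that $f$ involves $n$ replicas and the sites $1,\ldots,L_0$. Fix a finite set $\cA_0\subseteq\cA$. In the system on $N+1$ sites, let $E_i$ be the event that $i$ belongs to no clause with type in $\cA_0$. Put $Y=\sum_{L_0<i\le N+1}\one_{E_i}$. For $i\ne j$,
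\[
 \Prob(E_i)\to p_0:=\exp\Bigl(-\sum_{a\in\cA_0}\lambda_ad_a\Bigr)>0,\qquad\Prob(E_i\cap E_j)\to p_0^2 .
\]
Hence $Y/\E Y\to1$ in $L^2$. By symmetry among the sites $i>L_0$,
\[
 \E\bigl(\la f\ra_{N+1,\bx}\bigm|E_{N+1}\bigr)=\E\Bigl(\la f\ra_{N+1,\bx}\frac Y{\E Y}\Bigr)=\E\la f\ra_{N+1,\bx}+o(1).
\]
Conditioning on $E_{N+1}$ deletes the clauses with type in $\cA_0$ at the last site and leaves the law of the other terms unchanged. Deleting the remaining clauses at that site costs at most $2n\|f\|_\infty\sum_{a\notin\cA_0}\lambda_ad_a\E J_a$. After the Gaussian replacement \eqref{eq:gauss}, the last spin decouples, and we are left with $\E\la f\ra'$ for $r=1$. Apply \eqref{eq:prime}, and then let $\cA_0$ increase to $\cA$.
\end{proof}

Let $A_{N,i}(\rho,\varsigma_i)$ be the cavity field $A_i$ with the arguments $m(\cdot)$ replaced by spins of $\rho$ at independent uniform sites. We can replace $H_{N+r}+s_{N+r}g_{N+r,\bx}$ by
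\begin{equation}\label{eq:split}
 H_N'(\rho)+s_Ng_{N,\bx}(\rho)+\sum_{i\le r}A_{N,i}(\rho,\varsigma_i),
\end{equation}
at a cost $o(1)$ in annealed observables and in the expected log partition function. To do so, use \eqref{eq:gauss} and delete the clauses with at least two cavity indices. Then raise the mean number of type-$a$ clauses at each cavity site from $\lambda_ad_a(1+r/N)^{1-d_a}$ to $\lambda_ad_a$. The expected supremum norm of the terms deleted or added is at most
\[
 2\sum_a\lambda_a\E J_a\min\{rd_a,\ r^2d_a^2/N\},
\]
which tends to zero by \eqref{eq:K} and dominated convergence.

\subsection{Passage to the limit}

We use the continuity statement of \cite[Lemma 5.1]{Note}. If site-exchangeable annealed spin laws converge to the law represented by $G$, then the finite-volume versions of the right side of \eqref{eq:SC} and of the two logarithmic terms in $\cP$, formed with fresh fields, converge to their values at $G$. That lemma applies, in particular, to fresh fields with finitely many bounded types and bounded $u$. It extends to \eqref{eq:K} by truncating the fresh fields, since the expected supremum error of the truncation tends to zero uniformly in $N$ and in the limiting representation.

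\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $G$ be the limit along $(N_j,\bx^{(j)})$. By Lemma~\ref{lem:shift}, it is also the limit along $(N_j+r,\bx^{(j)})$. By \eqref{eq:prime}, it is the limit of the measures $\la\cdot\ra'$ as well. Compute the moment on the left of \eqref{eq:SC} at volume $N_j+r$, using \eqref{eq:split} and taking the sites $i\le r$ as the cavity sites. The result is the finite-volume version of the right side under $\la\cdot\ra'$, up to $o(1)$. Continuity gives \eqref{eq:SC}.

(b) Let $\Psi_N(\bx)$ be the increment of the expected perturbed log partition function from $N$ to $N+1$, with $\bx$ fixed. Take $r=1$, and let $B_N$ consist of fresh clauses with means $N\lambda_a-\beta_a$. Then $H_N'+B_N$ has the law of $H_N$, and \eqref{eq:split} gives
\[
 \Psi_N(\bx)=\log2+\E\log\la\Av_\varsigma e^{A_{N,1}(\rho,\varsigma)}\ra'-\E\log\la e^{B_N}\ra'+o(1).
\]
In particular, $\Psi_N$ is uniformly bounded. By \eqref{eq:bulk}, dominated convergence and continuity, $\Psi_{N_j}(\bx^{(j)})\to\cP(G)$ whenever the spin laws converge to $G$.

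The Gaussian field changes the expected log partition function by at most $3s_N^2=o(N)$. Taking Ces\`aro averages, we get $\liminf_N\int\Psi_N\,d\nu\le\liminf_NF_N$. Choose $N_j$ along which the lower limit on the left is attained. By \eqref{eq:Gamma} and Markov's inequality, there are $\epsilon_j\to0$ with $\nu(\Gamma_{N_j}\le\epsilon_j)\to1$. Since $\Psi_N$ is uniformly bounded, we can choose $\bx^{(j)}$ with
\[
 \Gamma_{N_j}(\bx^{(j)})\le\epsilon_j,\qquad\Psi_{N_j}(\bx^{(j)})\le\int\Psi_{N_j}\,d\nu+o(1).
\]
Any spin limit $G$ of this sequence satisfies \eqref{eq:GG} by \eqref{eq:Gamma}, satisfies \eqref{eq:SC} by (a), and has $\cP(G)\le\liminf_NF_N$.
\end{proof}

\section{The diluted REM perturbation}\label{sec:REM}

The REM perturbation of \cite{MP,Note} has the unary field $u(\varsigma)=g(1+\varsigma)/2$ with $g\sim N(0,\epsilon)$. For each $d\ge2$, it has a clause type of intensity one whose $2^d$ values are independent $N(0,\epsilon2^{-4d})$ variables. By \cite[Section 7]{Note}, its clause bounds satisfy $\E(e^{4J_d}-1)\le C_\epsilon\sqrt d\,4^{-d}$. It therefore satisfies \eqref{eq:exp} for every $\epsilon>0$, and can serve as the background. The two types in \eqref{eq:pair} merge into one bounded random clause of arity two, so the resulting model belongs to the class in \cite[Corollary 7.1]{Note}.

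The Poisson regularization of \cite{Note} is a sum of $\Pois(c_N)$ independent copies of $\log\Av_\varsigma e^{A_{N,1}(\sigma,\varsigma)}$. Each copy is bounded by a variable $W$ with
\[
 \E e^{2W}=\E e^{2U}\exp\sum_a\lambda_ad_a\E(e^{2J_a}-1),
\]
which is finite in our examples. Together with $s_Ng_{N,\bx}$, it is thus a perturbation of size at most $C(1+c_N+s_N^2)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following conclusion.

\begin{corollary}[The exponent $1/4$ is optimal]\label{cor:REM}
Fix $\epsilon>0$, and let $s_N=N^\gamma$ with $0\le\gamma<1/2$.
\begin{itemize}
\item[(a)] If $\gamma>1/4$, every model satisfying \eqref{eq:K}, with or without the REM perturbation, has a spin limit $G$ of $H_N+s_Ng_{N,\bx^{(N)}}$, for suitable deterministic coefficients, that satisfies \eqref{eq:GG}, \eqref{eq:SC} and $\liminf_NF_N\ge\cP(G)$.
\item[(b)] If $\gamma\le1/4$, there is a model with one bounded clause type of arity two and the REM perturbation of strength $\epsilon$ for which no choice of coefficients and volumes gives \eqref{eq:GG}. This remains true if a Poisson regularization with $c_N=O(\sqrt N)$ is added.
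\end{itemize}
\end{corollary}

The Franz--De Sanctis identities imply \eqref{eq:GG} by \cite[Lemma 2.1]{FdS}. So, in the models of Theorem~\ref{thm:lower}, no perturbation of size $O(\sqrt N)$ can enforce those identities either.

\begin{thebibliography}{99}
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B} \textbf{68} (2003), 214403.
\bibitem{APZ} J. M. G. Amaro de Matos, A. E. Patrick and V. A. Zagrebnov. Random infinite-volume Gibbs states for the Curie--Weiss random field Ising model. \emph{J. Statist. Phys.} \textbf{66} (1992), 139--164.
\bibitem{AK} L.-P. Arguin and N. Kistler. Small perturbations of a spin glass system. arXiv:0902.0294 (2009).
\bibitem{BGT} M. Bayati, D. Gamarnik and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Ann. Probab.} \textbf{41} (2013), 4080--4115.
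\bibitem{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} \textbf{152} (1993), 161--166.
\bibitem{Chatterjee} S. Chatterjee. Features of a spin glass in the random field Ising model. arXiv:2307.07634 (2023).
\bibitem{ES} R. G. Edwards and A. D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} \textbf{38} (1988), 2009--2012.
\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} \textbf{31} (1998), 9149--9155.
\bibitem{GT} F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} \textbf{230} (2002), 71--79.
\bibitem{HJP} T. Helmuth, M. Jenssen and W. Perkins. Finite-size scaling, phase coexistence, and algorithms for the random cluster model on random graphs. arXiv:2006.11580 (2020).
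\bibitem{JL} A. Jagannath and P. Lopatto. Existence of the free energy for heavy-tailed spin glasses. arXiv:2211.09879 (2022).
\bibitem{Kulske} C. K\"ulske. Metastates in disordered mean-field models: random field and Hopfield models. \emph{J. Statist. Phys.} \textbf{88} (1997), 1257--1293.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press (2017).
\bibitem{OpenAI} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, github.com/openai/math (2026).
\bibitem{Spins} D. Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.} \textbf{41} (2013), 1315--1361.
\bibitem{SKbook} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, New York (2013).
\bibitem{Note} D. Panchenko. Ghirlanda--Guerra identities and cavity equations for diluted spin glass models. arXiv:2610.39542 (2026).
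\bibitem{MP} D. Panchenko. The M\'ezard-Parisi formula. arXiv:2610.39545 (2026).
\bibitem{FdS} D. Panchenko. The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities. arXiv:2612.20232 (2026).
\bibitem{Sheffield} S. Sheffield. Random surfaces. \emph{Ast\'erisque} \textbf{304} (2005).
\end{thebibliography}
\end{document}
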